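# Finding the Best Average of Multiple MDPs: Source Samples and Rounds of Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Best Average Transfer algorithm of Lazaric and Restelli searches for the mixture of $M$ source MDPs whose Bellman operator best matches that of a target on a given value function. We determine, up to logarithmic factors, how many calls to the source simulators this search requires in the worst case. To reach an expected squared transfer error of twice the optimum plus $\varepsilon$, a sequential algorithm needs $\tilde\Theta(M/\varepsilon)$ calls, with no dependence on the size of the state space. An algorithm that samples in one round, or in polylogarithmically many rounds, needs a factor $\min\{M,1/\varepsilon\}$ more. This holds even when the target is known and is an exact mixture of the sources. We also find the optimal rate for the sampling scheme of the original algorithm.

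## 1 Introduction

Sample transfer in reinforcement learning (RL) replaces scarce transitions of a target task with transitions drawn from source tasks. Lazaric and Restelli [1] showed that the resulting bias in fitted Q-iteration is controlled by the *transfer error*, which compares the target with the *average* MDP defined by the proportions of the sources. Their Best Average Transfer (BAT) algorithm estimates the best proportions from $S$ state-action pairs, with $T$ next states per pair and per task. Their Lemma 1 bounds the excess transfer error by $\tilde O(\sqrt{M/S}+1/T)$, which amounts to $\tilde O(M^2/\varepsilon^3)$ source calls for accuracy $\varepsilon$. If the sources were known, this would be convex aggregation [2], and mixtures of known models have also been studied in RL [3]. Here the sources can only be sampled, which brings in the double-sampling problem [4, 5]. The closest rates come from other settings. In $\ell_1$-constrained regression with exact but costly attributes, $\tilde O(M/\varepsilon^2)$ observations suffice [7] and $\Omega(M/\varepsilon)$ are necessary [6]. Sublinear game solvers [8, 9] lead to a cost of order $(M+S)/\varepsilon$ on $S$ fixed points, which becomes $M/\varepsilon+1/\varepsilon^2$ once $S$ is large enough to generalize. Lower bounds on adaptivity are known for nonsmooth optimization and matrix games with exact oracles [10, 11, 12], whereas the best of $M$ coins can be found at the optimal cost in about $\log^*M$ rounds [13]. These results leave open whether finding the best mixture costs more than finding the best source, and whether the samples can be collected in advance, as in BAT.

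We answer both questions. Let $m_\varepsilon=\min\{M,1/\varepsilon\}$. For a fixed value function and $\varepsilon$ below an absolute constant, the table gives the worst-case cost of an expected transfer error of at most twice the optimum plus $\varepsilon$.

| Sampling scheme | Source calls, up to logarithmic factors |
|---|---|
| That of BAT, with the best $S$, $T$ and estimator | $(M/\varepsilon)(m_\varepsilon+\varepsilon^{-1/2})$ |
| Any scheme with one round, or $\mathrm{polylog}(M)$ rounds | $(M/\varepsilon)\,m_\varepsilon$ |
| Any sequential scheme | $M/\varepsilon$ |

Each entry is both a lower and an upper bound. Our contributions are the following.

- *Lower bounds.* We construct sources whose useful members form a hidden chain. Each member must be sampled heavily to reveal the next, and every accurate mixture must use the last. At $\varepsilon=1/M$, reaching the sequential cost therefore takes polynomially many rounds.
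- *Algorithmic contribution.* We give a sequential algorithm that removes the $1/\varepsilon^2$ term above. Given an upper bound on the optimal error, it also attains the minimax *excess* error, up to logarithmic factors.
- *Analysis of the original scheme.* We find the optimal dependence on $M$, $S$ and $T$, again up to logarithmic factors.

Section 2 defines the problem. Sections 3, 4 and 5 treat the three sampling schemes, and Section 6 concludes. All proofs are in the appendix.

## 2 Preliminaries

**Notation for MDPs.** There are a target task, with index $0$, and $M\ge2$ source tasks. They share a state-action space and a discount factor $\gamma\in[1/2,1)$. Task $m$ has optimal Bellman operator $\mathcal T_m$. Rewards are scaled so that $V_{\max}=R_{\max}/(1-\gamma)=1/2$. As in Lemma 1 of [1], we fix a function $Q$ with $|Q|\le1/2$ and a distribution $\mu$ on state-action pairs $z$. For $\lambda$ in the simplex of $\mathbb R^M$, let
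$$h_m=\mathcal T_mQ-\mathcal T_0Q,\qquad h_\lambda=\sum_{m=1}^M\lambda_mh_m,\qquad \mathcal E_\lambda=\|h_\lambda\|_\mu^2 .$$
Here $\mathcal E_\lambda$ is the transfer error. We write $\lambda_*$ for a minimizer, $h_*=h_{\lambda_*}$ and $\mathcal E_*=\mathcal E_{\lambda_*}$. The letters $c,C$ denote positive absolute constants, and a tilde hides powers of $\log(M/\varepsilon)$.

**Problem setup.** An instance consists of the tasks, $Q$ and $\mu$. The algorithm knows $Q$ and $\mu$. A *call* to task $m$ at a pair $z$ returns the reward and an independent next state. This gives an unbiased estimate of $(\mathcal T_mQ)(z)$ in $[-1/2,1/2]$. Subtracting a target estimate from a source estimate gives a *difference* in $[-1,1]$ with mean $h_m(z)$. The cost $N$ of an algorithm is the maximum number of source calls it makes.

**Definition 1 (Accuracy and sampling schemes).** An algorithm that returns $\hat\lambda$ is *$\varepsilon$-accurate* if $\mathbb E[\mathcal E_{\hat\lambda}]\le2\mathcal E_*+\varepsilon$ on every instance. It has *$R$ rounds* if it makes its calls in $R$ batches, each chosen from its internal randomness and the outcomes of earlier batches. It is an *$(S,T)$-grid algorithm* if it draws $S$ independent pairs from $\mu$ and calls every task $T$ times at each pair.

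BAT is a grid algorithm, with $N=MST$.

## 3 Sampling on a Grid

We first keep the samples of BAT and optimize over the estimator. Let $r=1$ if $T=1$, and otherwise let
$$r=\frac1S+\frac1{T\sqrt S}+\min\Big\{\frac M{ST},\frac1{\sqrt{ST}}\Big\}.$$

**Theorem 1.** *For every $(S,T)$-grid algorithm there is an instance with $\mathcal E_*=0$ and $\mathbb E[\mathcal E_{\hat\lambda}]\ge cr$. Conversely, some $(S,T)$-grid algorithm satisfies $\mathbb E[\mathcal E_{\hat\lambda}]\le2\mathcal E_*+Cr\log^4(2MST)$ on every instance.*

**Remark 1 (Comparison with BAT).** For fixed $T\ge2$, the rate $S^{-1/2}$ of [1] cannot be improved, even with two sources. The additive term $1/T$ can be removed by double sampling. For $T=1$ the worst-case error stays constant however large $S$ is, which is the known obstruction to single sampling [4, 5].

**Remark 2 (Cost).** The condition $r\le\varepsilon<1$ forces $S\ge1/\varepsilon$, $T\sqrt S\ge1/\varepsilon$ and $ST\ge m_\varepsilon/\varepsilon$. The first two give $ST\ge\varepsilon^{-3/2}$. Taking $S=\tilde O(1/\varepsilon)$ and $T=\tilde O(m_\varepsilon+\varepsilon^{-1/2})$ suffices for $\varepsilon$-accuracy. This proves the first row of the table.

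## 4 Sampling in Few Rounds

A natural improvement is to sample all sources lightly, identify the promising ones, and concentrate on them in later rounds. Our main lower bound shows that a few such rounds are of little use.

**Theorem 2.** *Let $R\ge1$ and $0<\varepsilon\le c$. Every $\varepsilon$-accurate algorithm with $R$ rounds has*
$$N\ \ge\ c\,\frac M\varepsilon\cdot\frac{\min\{M,1/\varepsilon\}}{(R\log_2M)^{16}}.$$
*This holds even if the algorithm knows the target MDP and is only required to be accurate when the target is an exact mixture of the sources.*

**Remark 1 (Analysis of the bound).** At $\varepsilon=1/M$, any algorithm with $M^{o(1)}$ rounds needs $M^{3-o(1)}$ calls. The sequential algorithm of Section 5 needs $\tilde O(M^2)$. We have not optimized the exponent 16.

**Remark 2 (The construction).** We hide a chain of sources $j_0,\dots,j_{R+1}$. Giving weight to $j_r$ creates an error that can be cancelled only by giving nearly as much weight to $j_{r+1}$. The identity of $j_{r+1}$ is encoded in random Walsh coefficients of the transition probabilities of $j_r$. The low-order moments of these coefficients do not depend on that identity, so light sampling reveals almost nothing, wherever the samples are placed. The coefficients are also sparse, so the loss of weight along the chain is additive. The proof combines pointer chasing [14] with moment matching [15].

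## 5 Sequential Best Average Transfer Algorithm

An error of $\varepsilon$ can come from differences of size $a$ on a set of measure $\varepsilon/a^2$, for any $a\in[\sqrt\varepsilon,1]$. Large differences call for many pairs with few samples each, and small differences call for the reverse. We therefore split the squared loss into convex pieces, one for each scale.

Fix an integer $L\ge1$ and let $a_l=2^{l-L}$. Set $\omega_{-1}\equiv1$, $\omega_L\equiv0$, and $\omega_l(y)=\min\{1,|y|/a_l\}^{2L}$ for $0\le l<L$. For $l=0,\dots,L$, define $\psi_l$ by
$$\psi_l''=2(\omega_{l-1}-\omega_l),\qquad\psi_l(0)=\psi_l'(0)=0 .$$
These functions are even and convex, and $\sum_l\psi_l(y)=y^2$ for all real $y$.

> **Input:** integers $L\ge1$ and $1/\theta\ge4$.
>
> Set $B=\min\{M,4^L\}$, $t_0=4000L4^L$, $n=t_0/\theta$ and $\eta=\theta/(4L)$. Let $\lambda^1$ be uniform.
>
> For each level $l=0,\dots,L$, draw $B4^l$ independent pairs $z_i\sim\mu$ and split them into $4^l$ groups of size $B$. Set every $Z_i=0$.
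>
> **for** $t=1,\dots,n$ **do**
> 1. For each pair $i$, of level $l$, let $u_{i,t}=\psi_l'\big(Z_i/(t+t_0)\big)$.
> 2. In each level pick a uniform pair $i_l$ and call every task once there. Let $\hat h^l\in[-1,1]^M$ be the differences, and set $G_t=\sum_lu_{i_l,t}\hat h^l$.
> 3. In each level $l$ pick a uniform group. For each $i$ in it, draw $m\sim\lambda^t$, call source $m$ and the target at $z_i$, and add $4^l$ times the difference to $Z_i$.
> 4. Set $\lambda^{t+1}_m\propto\lambda^t_m\exp(-\eta G_{t,m})$.
>
> **Return** $\hat\lambda=\frac1n\sum_{t=1}^n\lambda^t$.

*Figure 1: Sequential Best Average Transfer (SBAT).*

**Theorem 3.** *On every instance, SBAT satisfies*
$$\mathbb E[\mathcal E_{\hat\lambda}]-\mathcal E_*\le C\theta\log(1/\theta)\,\mathcal E_*+C(L+\log M)4^{-L}.$$
*It makes at most $CML^24^L/\theta$ source calls and $CBL^24^L/\theta$ target calls. It can be simulated in one round with $CMBL^24^L/\theta$ source calls.*

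Take $\theta$ to be a small constant and $4^L$ of order $\log(M/\varepsilon)/\varepsilon$. Then SBAT is $\varepsilon$-accurate with $O(M\log^3(M/\varepsilon)/\varepsilon)$ source calls, or with $\tilde O(Mm_\varepsilon/\varepsilon)$ calls in one round. With Theorem 2, this proves the second row of the table. The case $\rho=0$ of the next theorem completes the third.

**Theorem 4.** *Let $\rho\in[0,1]$ be given and $0<\varepsilon\le c$. The least number of source calls that guarantees $\mathbb E[\mathcal E_{\hat\lambda}]-\mathcal E_*\le\varepsilon$ on all instances with $\mathcal E_*\le\rho^2$ is*
$$\tilde\Theta\Big(\frac M\varepsilon+\frac{M\rho^2}{\varepsilon^2}\Big).$$
*The lower bound has no logarithmic loss. It holds even if the target is known and $\lambda_*$ puts all its mass on one source.*

**Remark 1 (Mixtures and single sources).** With sequential sampling, finding the best mixture takes no more source calls than finding the best source, up to logarithmic factors.

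**Remark 2 (Fitted Q-iteration).** The proportions enter Theorem 1 of [1] through the term $5\sqrt{\mathcal E_\lambda}$. If SBAT is run with fresh calls at each iteration, the conditional mean of $\sqrt{\mathcal E_{\hat\lambda}}$ is at most $\sqrt{2\mathcal E_*}+\sqrt\varepsilon$. This costs $\tilde O(M/\varepsilon)$ auxiliary source calls and $\tilde O(m_\varepsilon/\varepsilon)$ target calls per iteration.

**Remark 3 (Related techniques).** Sampling a source from the current weights follows [8, 9], and dualizing a loss of a conditional mean follows [16]. The allocation across levels is in the spirit of multilevel Monte Carlo [17]. The proof uses an auxiliary noise sequence, in the spirit of [18], and offset symmetrization [19]. The additional ingredient is the decomposition into the $\psi_l$. Their slopes control generalization, and their small curvature near zero suppresses the noise at rarely sampled pairs.

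## 6 Conclusions

We determined the number of source calls needed to select an average MDP under three sampling schemes. The cost is linear in $M$ and $1/\varepsilon$, up to logarithms, for sequential algorithms. It is larger by a factor $\min\{M,1/\varepsilon\}$ for algorithms with few rounds. Two questions remain open.

- *The exact tradeoff.* At $\varepsilon=1/M$, the number of rounds needed for the optimal cost lies between $M^{1/16}$ and $M$, up to logarithmic factors.
- *Other forms of transfer.* Our lower bounds concern the choice of proportions for a fixed $Q$. They do not apply to methods that learn a target policy without selecting a mixture.

## A Additional Notation

All lower bounds use *coin instances*. Such an instance is specified by a distribution $\mu$ on a finite set of states and by functions $g_0,\dots,g_M$ from that set to $[-1,1]$. There is one action. Two further states $x_\pm$ are absorbing, with rewards $\pm R_{\max}$ and $Q(x_\pm)=\pm1/2$. From any other state $z$, task $m$ gives reward zero and moves to $x_\pm$ with probability $(1\pm g_m(z))/2$. We set $Q(z)=0$ at these states.

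A call thus reveals a sign with mean $g_m(z)$. With $g_\lambda=\sum_m\lambda_mg_m$,
$$\mathcal E_\lambda=\tfrac{\gamma^2}4\|g_\lambda-g_0\|_\mu^2,\qquad \tfrac1{16}\le\tfrac{\gamma^2}4\le\tfrac14 .\tag{1}$$
A lower bound averaged over random instances holds for at least one fixed instance.

When $k$ is a power of two, $\chi_1,\dots,\chi_k$ denote the Walsh functions on $k$ states. They take values $\pm1$ and are orthonormal under the uniform distribution. For $x\in\mathbb R^k$ we write $f[x]=\sum_ax_a\chi_a$. Other symbols are local to each appendix.

## B Analysis of Grid Sampling

### B.1 Proof of Theorem 1: lower bound

It suffices to treat the three terms of $r$ separately.

*First term.* Take two states, the first of mass $1/(8S)$. The target and one source $j\in\{1,2\}$ have $g=0$. Every other source has $g=1$ at the first state and $g=0$ at the second. With probability at least $7/8$ the first state is not sampled, and the data then do not depend on $j$. So $\mathbb E\hat\lambda_j\le5/8$ for some choice of $j$. Since $\|g_\lambda\|_\mu^2=(1-\lambda_j)^2/(8S)$, the expected error is at least $c/S$.

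*Second term, and $T=1$.* Let $\mu$ be uniform on $\{1,\dots,20S^2\}\times\{\pm1\}$. The target and source $j\in\{1,2\}$ have $g=0$. Source $3-j$ has $g(i,s)=\delta s\sigma_i$, with independent uniform signs $\sigma_i$. All other sources have $g=1$. By orthogonality, $\|g_\lambda\|_\mu^2\ge\delta^2(1-\lambda_j)^2/2$.

Compare this with the reference instance in which sources 1 and 2 both have $g=0$. With probability at least $39/40$, the sampled indices $i$ are distinct. Given such a sample, the $\chi^2$-divergence from the reference law is
$$\Big(\frac{(1+\delta^2)^T+(1-\delta^2)^T}2\Big)^S-1\le e^{ST^2\delta^4/2}-1 .$$
For $T=1$ the left side is zero, and we take $\delta=1$. Otherwise take $\delta^2=1/(8T\sqrt S)$. In both cases the total variation distance is at most $1/10$. Hence $\mathbb E\hat\lambda_j\le3/5$ for some $j$, and the expected error is at least $c\delta^2$.

*Third term.* This is the usual aggregation bound [2]. Let $k$ be the largest power of two with $k\le\min\{M/2,\sqrt{ST}\}$. Take $k$ equally likely states, and let the sources be the functions $\pm\chi_a$, repeated if necessary. The target is $\delta\sigma$, with $\sigma$ uniform in $\{\pm1\}^k$ and $\delta^2=k/(16ST)$. Its Walsh coefficients have $\ell_1$-norm at most $\sqrt k\,\delta\le1$, so $\mathcal E_*=0$.

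Flipping one sign of $\sigma$ changes the law of the data by at most $3\delta^2ST/k=3/16$ in Kullback–Leibler divergence. By Pinsker's inequality, $\sigma_ig_{\hat\lambda}(i)\le0$ with probability at least $1/3$ for each $i$. The expected error is therefore at least $c\delta^2$. ∎

### B.2 Proof of Theorem 1: upper bound

Since $\mathcal E_\lambda\le1$, we may assume $T\ge2$ and $S\ge3$. At each pair $z_s$, average the vectors of differences over two disjoint sets of $\lfloor T/2\rfloor$ calls to obtain $U_s$ and $U_s'$. Let $\hat\lambda$ minimize $\widehat{\mathcal E}_\lambda=\frac1S\sum_s(\lambda\cdot U_s)(\lambda\cdot U_s')$.

Write $\langle\cdot,\cdot\rangle_S$ and $\|\cdot\|_S$ for the empirical inner product and norm. Let $\xi_m(s)=U_{s,m}-h_m(z_s)$, and define $\xi'_m$ in the same way. Then
$$\widehat{\mathcal E}_\lambda-\|h_\lambda\|_S^2=\sum_m\lambda_m\langle h_\lambda,\xi_m+\xi_m'\rangle_S+\sum_{m,m'}\lambda_m\lambda_{m'}\langle\xi_m,\xi'_{m'}\rangle_S .$$
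Given the pairs, the noise is independent across $s$ and across the two halves. Each coordinate is centered and sub-Gaussian with variance proxy $3/T$.

Let $\ell=\log(2MST)$, and let $\Pi$ be the empirical projection onto the span of the $h_m$. With probability at least $1-1/S$, for all $m,m'$,
$$|\langle\xi_m,\xi'_{m'}\rangle_S|\le\frac{C\ell}{T\sqrt S},\qquad|\langle h_{m'},\xi_m+\xi'_m\rangle_S|\le C\sqrt{\frac\ell{ST}},\qquad\|\Pi(\xi_m+\xi_m')\|_S^2\le\frac{C\ell M}{ST}.$$
The first bound is Bernstein's inequality for sub-exponential variables. The other two are sub-Gaussian tail bounds, the last applied to each vector of an orthonormal basis of the span. Together they give $|\widehat{\mathcal E}_\lambda-\|h_\lambda\|_S^2|\le\frac1{10}\|h_\lambda\|_S^2+C\ell r$ for all $\lambda$. Hence
$$\|h_{\hat\lambda}\|_S^2\le\tfrac{11}9\|h_*\|_S^2+C\ell r .$$

Theorem 1 of [20], applied to the squared loss, gives the following. If a class of $[-1,1]$-valued functions has worst-case Rademacher complexity $\mathfrak R_S$, then with probability $1-\delta$ all its members satisfy
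$$\|f\|_\mu^2\le\tfrac32\|f\|_S^2+C\big(\mathfrak R_S^2\log^3S+\log(1/\delta)/S\big).$$
For the class $\{h_\lambda\}$ we have $\mathfrak R_S^2\le2\log(2M)/S$. Take $\delta=1/S$, combine the last two displays, and use $\mathbb E\|h_*\|_S^2=\mathcal E_*$. The failure events contribute at most $2/S$. ∎

## C Analysis of Sampling in Few Rounds

### C.1 Hiding one coefficient

**Lemma 1.** *Let $D\ge1$ be an integer and $\tau=1/(4D^2)$. There are distributions $\nu_0$ on $[-1,0]$ and $\nu_1$ on $[-1,0]\cup\{\tau\}$ that have the same first $D$ moments and satisfy $\nu_1(\{\tau\})\ge1/2$.*

*Proof.* Take the nodes $t_i=(\cos(i\pi/D)-1)/2$, for $0\le i\le D$. Lagrange interpolation gives weights $w_i$, of sign $(-1)^i$, such that $p(\tau)=\sum_iw_ip(t_i)$ for every polynomial of degree at most $D$. Apply this to the Chebyshev polynomial of degree $D$ evaluated at $1+2t$, which equals $(-1)^i$ at $t_i$. Since $1+2\tau\le\cosh(2\sqrt\tau)$, we obtain $\sum_i|w_i|\le\cosh(2D\sqrt\tau)<2$.

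The measures $\sum_{w_i>0}w_i\delta_{t_i}$ and $\delta_\tau+\sum_{w_i<0}|w_i|\delta_{t_i}$ have equal moments of orders $0,\dots,D$, and mass less than 2. Normalizing them gives $\nu_0$ and $\nu_1$. ∎

**Lemma 2.** *In a coin instance, let source $j$ have mean $g+\alpha v\chi_a$, where $|g|\le1/2$, $0<\alpha\le1/2$, and everything except the scalar $v$ is fixed. Let $n_0\le1/(8\alpha^2)$ be an integer. Let $F$ be an event determined by the run of an adaptive algorithm, on which $j$ is called at most $n_0$ times. Then the probabilities of $F$ under $v\sim\nu_0$ and $v\sim\nu_1$ differ by at most $2^{1-D}$.*

*Proof.* Stop the algorithm just before call $n_0+1$ to $j$. The stopped run determines $F$. If the $t$-th call to $j$ is made at $z_t$ and returns the sign $y_t$, set
$$\xi_t=\frac{\alpha\chi_a(z_t)y_t}{1+y_tg(z_t)}.$$
Set $\xi_t=0$ if there is no such call. The likelihood ratio with respect to $v=0$ is $\prod_{t\le n_0}(1+v\xi_t)=\sum_dv^ds_d(n_0)$, where $s_d(t)$ is the $d$-th elementary symmetric polynomial in $\xi_1,\dots,\xi_t$.

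Under $v=0$, the $\xi_t$ are martingale differences with conditional variance at most $\alpha^2/(1-1/4)\le2\alpha^2$. Since $s_d(t)=s_d(t-1)+\xi_ts_{d-1}(t-1)$, induction gives
$$\mathbb E\,s_d(n_0)^2\le\binom{n_0}d(2\alpha^2)^d\le4^{-d}.$$
When we integrate against $\nu_1-\nu_0$, the terms with $d\le D$ cancel. The others contribute at most $\sum_{d>D}2\cdot2^{-d}=2^{1-D}$. ∎

### C.2 Proof of Theorem 2

*Parameters.* Let $\ell=\lceil\log_2M\rceil$ and $X=R\ell$, and let $C_0$ be a large absolute constant. If $m_\varepsilon\le C_0X^{16}$, the claim follows from the bound $N\ge cM/\varepsilon$, proved independently in Section D.3. So assume $m_\varepsilon>C_0X^{16}$. In particular $M>C_0R^{16}$. Set
$$P=R+2,\qquad w=\frac1{2P},\qquad D=4\ell,\qquad\tau=\frac1{4D^2}.$$
Let $q$ be the least power of two with $q\ge64P^2\ell/\tau$, and let $\Gamma=256P^4q^2/\tau^2$. Then $q\asymp R^2\ell^3$ and $\Gamma\asymp R^8\ell^{10}$.

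Let $k$ be the largest power of two with $k\le\min\{M/4,\ q^2/(1024\Gamma\varepsilon)\}$. Since $q^2/\Gamma\asymp X^{-4}$, for $C_0$ large we have $k\ge c\,m_\varepsilon/X^4\ge q^4$. Finally, set
$$\alpha^2=64\Gamma\varepsilon/k,\qquad n_0=\lfloor1/(8\alpha^2)\rfloor .$$
The choice of $k$ gives $\alpha\le q/(4k)\le1/4$, and so $n_0\ge1/(16\alpha^2)$.

*The instance.* Take $k$ equally likely states. Call $\lceil M/2\rceil$ of the sources *candidates*. Another $k$ are *slack* sources, with means $\chi_1,\dots,\chi_k$. The remaining sources, of which there is at least one, have mean zero.

Assign distinct polynomials $p_m$ of degree less than $\ell$ over $\mathbb F_q$ to the candidates. Identify the Walsh indices $a$ with $\mathbb F_q^4\times\{1,\dots,k/q^4\}$, and define
$$I_m=\{a:a_2=p_m(a_1)\},\qquad O_m=\{a:a_4=p_m(a_3)\}.$$
These sets have size $k/q$, and every $O_m\cap I_{m'}$ has size $b=k/q^2$. Distinct polynomials agree at fewer than $\ell$ points. Hence at most $\ell b/q$ elements of $O_m\cap I_{m'}$ lie in any given $O_{m''}$ with $m''\ne m$, or in any given $I_{m''}$ with $m''\ne m'$. Likewise $|I_m\cap I_{m'}|\le(\ell/q)|I_m|$ for $m\ne m'$.

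Fix a candidate $j_0$, and extend it to a uniformly random chain $j_0,\dots,j_{R+1}$ of distinct candidates. Each candidate $m$ receives a vector $v^m$ supported on $O_m$. Given the chain, all the entries on these supports are independent. They have law $\nu_0$, except that
$$v_a^{j_r}\sim\nu_1\qquad\text{for }a\in O_{j_r}\cap I_{j_{r+1}},\quad0\le r\le R .$$
We call this exception *link $r$*. The candidates and the target have means
$$g_m=\alpha f[v^m-\tau\mathbf 1_{I_m}],\qquad g_0=-\alpha w\tau f[\mathbf 1_{I_{j_0}}].$$
These are bounded by $2\alpha k/q\le1/2$, also when an entry of $v^m$ is set to zero. The target is deterministic, so revealing it gives no information.

For a mixture $\lambda$, let $s\in\mathbb R_+^k$ be its weights on the slack sources. Then $\|g_\lambda-g_0\|_\mu=\|e\|_2$, where
$$e=\alpha\Big(w\tau\mathbf 1_{I_{j_0}}+\sum_{m\text{ candidate}}\lambda_m(v^m-\tau\mathbf 1_{I_m})\Big)+s .\tag{2}$$

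*The target is an exact mixture.* Give weight $w$ to each of the $P$ members of the chain, and zero to the other candidates. The first term of (2) becomes
$$\alpha w\Big(\sum_{r=0}^{R+1}v^{j_r}-\tau\sum_{r=1}^{R+1}\mathbf 1_{I_{j_r}}\Big).$$
This vector is nonpositive, because $v^{j_r}\le\tau\mathbf 1_{I_{j_{r+1}}}$ for $r\le R$ and $v^{j_{R+1}}\le0$. Its $\ell_1$-norm is at most $\alpha k/q\le1/4$. Choose $s$ to cancel it, and put the remaining mass on a source of mean zero. Then $e=0$.

*Every accurate mixture uses the end of the chain.* For $0\le r\le R$, let
$$W_r=\{a\in O_{j_r}\cap I_{j_{r+1}}:v_a^{j_r}=\tau\}.$$
By Hoeffding's inequality and $b\ge q^2$, all these sets have size at least $b/4$, except with probability at most $Pe^{-b/8}\le1/10$. Assume that they do.

Average (2) over $W_r$ and drop the nonnegative target and slack terms. The vector $v^{j_r}$ has average $\tau$, and $\mathbf 1_{I_{j_{r+1}}}$ has average 1. Every other $v^m$ is at least $-\mathbf 1_{O_m}$, so its average is at least $-4\ell/q$. Every other $\mathbf 1_{I_m}$ has average at most $4\ell/q$. By Cauchy–Schwarz, the average of $e$ is at most $2\|e\|_2/\sqrt b$. Thus, for every $\lambda$,
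$$\tau(\lambda_{j_r}-\lambda_{j_{r+1}})\le\frac{8\ell}q+\frac{2\|e\|_2}{\alpha\sqrt b}.$$
Next average (2) over $I_{j_0}$, keeping the target term. There every $v^m$ has average at least $-1/q$, and every other $\mathbf 1_{I_m}$ has average at most $\ell/q$. This gives the same upper bound for $\tau(w-\lambda_{j_0})$. Summing these $P$ inequalities and using $8P\ell/q\le\tau w/4$, we get
$$\tau(w-\lambda_{j_{R+1}})\le\frac{\tau w}4+\frac{2P\|e\|_2}{\alpha\sqrt b}.$$
Therefore, by (1),
$$\lambda_{j_{R+1}}\le w/2\quad\Longrightarrow\quad\|e\|_2^2\ge\alpha^2k/\Gamma=64\varepsilon\quad\Longrightarrow\quad\mathcal E_\lambda\ge4\varepsilon .\tag{3}$$

*The algorithm follows at most one link per round.* Suppose that $N\le n_0M/(400P^2)$. Call a candidate *heavy* once it has received more than $n_0$ calls. At most $M/(400P^2)$ candidates ever become heavy. Let $F_r$ be the event that, for each $1\le t\le r$, none of $j_t,\dots,j_{R+1}$ is heavy after round $t$. The event $F_0$ is certain.

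Let $\mathbb P_r$ be the law obtained by replacing $\nu_1$ with $\nu_0$ in links $r,\dots,R$. Consider an event contained in $F_r$ and determined by the chain, the internal randomness and the first $r$ rounds. We claim that its probabilities under $\mathbb P$ and $\mathbb P_r$ differ by at most
$$\zeta=Pk2^{1-D}\le2P/M^3 .$$
Indeed, replace the at most $Pk$ affected entries one at a time, conditioning on the chain and on all other entries. Each of them belongs to a source that, on $F_r$, is called at most $n_0$ times in the first $r$ rounds. So Lemma 2 applies to each replacement.

Under $\mathbb P_r$, given $j_0,\dots,j_r$, each later member of the chain is independent of the run and uniform over at least $M/4$ candidates. The calls of round $r+1$ are determined by the internal randomness and the first $r$ rounds. Hence the claim applies to $F_r\setminus F_{r+1}$, and
$$\mathbb P(F_r\setminus F_{r+1})\le\zeta+P\cdot\frac{M/(400P^2)}{M/4}=\zeta+\frac1{100P},\qquad0\le r<R .$$
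At most $4P$ coordinates of $\hat\lambda$ exceed $w/2$. Comparing with $\mathbb P_R$ in the same way gives
$$\mathbb P\big(F_R\cap\{\hat\lambda_{j_{R+1}}>w/2\}\big)\le\zeta+16P/M .$$
Altogether, $\mathbb P(\hat\lambda_{j_{R+1}}>w/2)\le P\zeta+1/100+16P/M\le1/10$ for $C_0$ large.

*Conclusion.* By (3), $\mathcal E_{\hat\lambda}\ge4\varepsilon$ with probability at least $4/5$, although $\mathcal E_*=0$. So the algorithm is not $\varepsilon$-accurate. Every $\varepsilon$-accurate algorithm therefore has
$$N>\frac{n_0M}{400P^2}\ge\frac{cMk}{P^2\Gamma\varepsilon}\ge\frac{c\,Mm_\varepsilon}{\varepsilon X^{14}},$$
which implies the theorem. ∎

## D Analysis of SBAT

For quantities indexed by the stored pairs, write
$$\langle x_i\rangle=\sum_{l=0}^L\frac1{B4^l}\sum_{i\text{ in level }l}x_i .$$
Inside these brackets, $l$ denotes the level of $i$. Let $\widehat F(f)=\langle\psi_l(f(z_i))\rangle$. For fixed bounded $f$, we have $\mathbb E\widehat F(f)=\|f\|_\mu^2$. Define
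$$\varphi_l(y)=y\psi_l'(y)-\psi_l(y)=\int_0^{|y|}x\,\psi_l''(x)\,dx .$$
By convexity, for all real $x,y$,
$$\psi_l'(y)x-\varphi_l(y)\le\psi_l(x).\tag{4}$$

### D.1 Three lemmas

**Lemma 3.** *We have $|\psi_l'|\le2a_l$ on $[-1,1]$, and $(\psi_l')^2\le4\varphi_l$ everywhere. If $l\ge1$ and $|y'-y|\le a_l/(4L)$, then*
$$\psi_l''(y')\le1000L\,\varphi_l(y)/a_l^2+15\cdot4^{-L}.$$

*Proof.* We have $0\le\psi_l''\le2$. For $l<L$, the function $\psi_l''$ vanishes outside $[-a_l,a_l]$, and $a_L=1$. This proves the first claim. The second follows by integrating $2\psi_l'\psi_l''\le4y\psi_l''$ over $y\ge0$.

For the third, let $p=2L$, $a=a_l/2$ and $s=\min\{1,|y|/a\}$. On $[0,a]$ we have $\psi_l''(x)\ge2(1-2^{-p})(x/a)^p\ge(x/a)^p$. Hence $\varphi_l(y)\ge a^2s^{p+2}/(p+2)$. Also $\psi_l''(y')\le2(s+1/p)^p$. If $s<1/2$, this is at most $2e^22^{-p}\le15\cdot4^{-L}$. Otherwise it is at most $8e^2s^{p+2}\le128e^2L\,\varphi_l(y)/a_l^2$. ∎

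Let $\beta_t=t_0/(4(t+t_0))$ and $H=\sum_{t=1}^n(t+t_0)^{-1}\le\log(1+1/\theta)$. Let $d_0=2$ and $d_l=15\cdot4^{l-L}$ for $l\ge1$, so that $\sum_ld_l\le22$.

**Lemma 4.** *Let $(\zeta_t)$ be an adapted sequence with $|\zeta_t|\le3\cdot4^l$ and $\mathbb E_{t-1}\zeta_t^2\le2\cdot4^l$. Put $Z_t=\sum_{s\le t}\zeta_s$ and $y_t=Z_{t-1}/(t+t_0)$. Then*
$$(n+t_0)\,\mathbb E\,\psi_l\Big(\frac{Z_n}{n+t_0}\Big)\le\sum_{t=1}^n\mathbb E\big[\psi_l'(y_t)\,\mathbb E_{t-1}\zeta_t-(1-\beta_t)\varphi_l(y_t)\big]+d_lH .$$

*Proof.* Let $\Phi_t(Z)=(t+t_0)\psi_l(Z/(t+t_0))$. By the definition of $\varphi_l$,
$$\Phi_t(Z_{t-1})=\psi_l'(y_t)Z_{t-1}-(t+t_0)\varphi_l(y_t).$$
By (4), this is at most $\Phi_{t-1}(Z_{t-1})-\varphi_l(y_t)$. Taylor's formula then gives
$$\Phi_t(Z_t)-\Phi_{t-1}(Z_{t-1})\le\psi_l'(y_t)\zeta_t-\varphi_l(y_t)+\frac{\zeta_t^2\,\psi_l''(y')}{2(t+t_0)}$$
for some $y'$ with $|y'-y_t|\le3\cdot4^l/t_0\le a_l/(4L)$. For $l\ge1$, Lemma 3 and $4^l/a_l^2=4^L$ bound the conditional mean of the last term by $\beta_t\varphi_l(y_t)+d_l/(t+t_0)$. For $l=0$, the same bound follows from $\psi_0''\le2$. Summing over $t$ proves the lemma. ∎

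**Lemma 5.** *For $\kappa\in(0,1]$, let $\Delta_\lambda=\kappa^2(\mathcal E_\lambda-\mathcal E_*)$ and $\widehat\Delta_\lambda=\widehat F(\kappa h_\lambda)-\widehat F(\kappa h_*)$. Then*
$$\mathbb E\sup_\lambda\big[\tfrac12\Delta_\lambda-\widehat\Delta_\lambda\big]\le8(L+1+\log M)4^{-L}.$$

*Proof.* Let $v_\lambda=\kappa(h_\lambda-h_*)$. The optimality of $\lambda_*$ over a convex set gives $\Delta_\lambda\ge\|v_\lambda\|_\mu^2$. So the left side is at most $\mathbb E\sup_\lambda[\Delta_\lambda-\widehat\Delta_\lambda-\frac12\|v_\lambda\|_\mu^2]$.

We symmetrize with independent uniform signs $\sigma_i$ and use the contraction principle in the form of [21]. It states that if each $\phi_i$ is $K_i$-Lipschitz, then for any offset $A$,
$$\mathbb E\sup_\lambda\Big[A(\lambda)+\sum_i\sigma_i\phi_i(x_i(\lambda))\Big]\le\mathbb E\sup_\lambda\Big[A(\lambda)+\sum_i\sigma_iK_ix_i(\lambda)\Big].$$
With the Lipschitz constants of Lemma 3, we obtain the upper bound
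$$2\,\mathbb E\sup_\lambda\big[2\langle\sigma_ia_lv_\lambda(z_i)\rangle-\tfrac14\|v_\lambda\|_\mu^2\big].\tag{5}$$
Let $\Sigma=\sum_la_l^2/(B4^l)=(L+1)4^{-L}/B$. Maximizing over the whole span of the $h_m$, in an $L_2(\mu)$-orthonormal basis, bounds (5) by $8M\Sigma$. Dropping the quadratic term and maximizing over the vertices of the simplex bounds it by $4\sqrt{2\Sigma\log M}$. Use the first bound when $B=M$ and the second when $B=4^L$. ∎

### D.2 Proof of Theorem 3

Conditional expectations $\mathbb E_{t-1}$ are taken given the stored pairs and the first $t-1$ iterations. Let $\zeta_{i,t}$ be the increment of $Z_i$ at iteration $t$. Let $y_{i,t}$ be the argument of $\psi_l'$ in step 1, and put $\varphi_{i,t}=\varphi_l(y_{i,t})$. Then
$$|\zeta_{i,t}|\le4^l,\qquad\mathbb E_{t-1}\zeta_{i,t}=h_{\lambda^t}(z_i),\qquad\mathbb E_{t-1}\zeta_{i,t}^2\le4^l .$$

*The weights.* Exponential weights satisfy
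$$\sum_tG_t\cdot(\lambda^t-\lambda_*)\le\frac{\log M}\eta+\frac\eta2\sum_t\|G_t\|_\infty^2 .$$
We have $\mathbb E_{t-1}G_{t,m}=\langle u_{i,t}h_m(z_i)\rangle$. By Cauchy–Schwarz and Lemma 3, $\mathbb E_{t-1}\|G_t\|_\infty^2\le(L+1)\langle u_{i,t}^2\rangle\le8L\langle\varphi_{i,t}\rangle$. Hence
$$\mathbb E\sum_t\langle u_{i,t}h_{\lambda^t}(z_i)\rangle\le\mathbb E\sum_t\langle u_{i,t}h_*(z_i)+\theta\varphi_{i,t}\rangle+\frac{4L\log M}\theta .\tag{6}$$

*The running sums.* For $0\le\beta\le1/2$ and arbitrary bounded random variables $y_i$, inequality (4) gives
$$\mathbb E\langle\psi_l'(y_i)h_*(z_i)-(1-\beta)\varphi_l(y_i)\rangle\le(1-\beta)\,\mathbb E\widehat F\Big(\frac{h_*}{1-\beta}\Big)\le(1+2\beta)\mathcal E_* .\tag{7}$$
Let $\kappa=n/(n+t_0)=1/(1+\theta)$. Apply Lemma 4 to each pair, then (6), and then (7) with $\beta=\beta_t+\theta$. The final sums $Z_i$ satisfy
$$\mathbb E\Big\langle\psi_l\Big(\frac{Z_i}{n+t_0}\Big)\Big\rangle\le\kappa\Big(1+2\theta+\frac{\theta H}2\Big)\mathcal E_*+\frac{4L\log M+22}{t_0},\tag{8}$$
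where we used $2\sum_t\beta_t=n\theta H/2$ and $\theta H\le1$.

*Removing the noise.* The noise in $Z_i$ is correlated with $\hat\lambda$. To cancel it, define
$$\zeta'_{i,t}=h_*(z_i)+h_{\lambda^t}(z_i)-\zeta_{i,t},\qquad Z_i'=\sum_t\zeta'_{i,t}.$$
These increments have conditional mean $h_*(z_i)$ and satisfy the hypotheses of Lemma 4. By that lemma and (7) with $\beta=\beta_t$, the bound (8) also holds for $Z_i'$.

Let $\lambda'=(\hat\lambda+\lambda_*)/2$. Then $(Z_i+Z_i')/(2(n+t_0))=\kappa h_{\lambda'}(z_i)$. By convexity, the right side of (8) bounds $\mathbb E\widehat F(\kappa h_{\lambda'})$. Subtracting $\mathbb E\widehat F(\kappa h_*)=\kappa^2\mathcal E_*$ gives
$$\mathbb E\widehat\Delta_{\lambda'}\le\theta(3+H/2)\,\mathcal E_*+C4^{-L}\log M .$$

*Generalization.* Lemma 5 and $\kappa\ge4/5$ now give the bound of the theorem for $\lambda'$. On the segment from $\lambda_*$ to $\hat\lambda$, parametrized by $s\in[0,1]$, the excess error has the form $A_1s+A_2s^2$ with $A_1,A_2\ge0$. Hence $\mathcal E_{\hat\lambda}-\mathcal E_*\le4(\mathcal E_{\lambda'}-\mathcal E_*)$, and the bound holds for $\hat\lambda$.

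*Cost.* Each of the $n$ iterations makes $(L+1)(M+B)$ source calls and $(L+1)(1+B)$ target calls. The pairs and groups can all be drawn in advance, so the only adaptive choice is the source in step 3. Calling all $M$ sources there, and later reading only the required outcome, simulates SBAT in one round with $n(L+1)M(1+B)$ source calls. ∎

### D.3 Proof of Theorem 4

*Upper bound.* In Theorem 3, take $4^L$ of order $\log(M/\varepsilon)/\varepsilon$. Take the largest admissible $\theta$ with $\theta\log(1/\theta)\le c\varepsilon/(\varepsilon+\rho^2)$. Then the excess error is at most $\varepsilon$, and $1/\theta=\tilde O(1+\rho^2/\varepsilon)$.

*Lower bound.* This is the standard argument for best-arm identification. First let $N\ge M$, and set $\delta^2=M/(8N)$. Take a coin instance with one non-absorbing state, where $g_0=-\rho$, $g_j=0$ for a uniformly random source $j$, and $g_m=\delta$ for the other sources. Then $\mathcal E_*\le\rho^2$, and by (1),
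$$\mathcal E_\lambda-\mathcal E_*\ge\tfrac1{16}\big(2\rho\delta(1-\lambda_j)+\delta^2(1-\lambda_j)^2\big).$$
Let $N_j$ be the expected number of calls to $j$ in the reference instance where all sources have mean $\delta$. The Kullback–Leibler divergence of the reference law from the law under $j$ is at most $N_j\delta^2$. By Pinsker's inequality, averaged over $j$,
$$\mathbb E\hat\lambda_j\le\frac1M+\sqrt{\frac{\delta^2N}{2M}}\le\frac34 .$$
The expected excess error is therefore at least $c(\rho\sqrt{M/N}+M/N)$, which gives the stated bound. An algorithm with fewer than $M$ calls is covered by the case $N=M$, and so cannot reach an excess error below a sufficiently small constant. ∎
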